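# Stratified Space Learning under Large Gaussian Noise: Generic Complexes of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many points are needed to learn a linearly embedded simplicial complex in $\mathbb R^n$ under Gaussian noise whose known standard deviation $\sigma$ is larger than the complex. We treat complexes of bounded vertex degree and any dimension below $n$, with generic vertex positions and generic polynomial densities of bounded degree on the cells. Let $D$ be the number of parameters, and let $k$ be the least integer with $\binom{n+k}{n}\ge D$. Unless $D$ is within a constant of some $\binom{n+j}{n}$, the abstract structure and the embedding can be learned from $O(\sigma^{2k})$ points, and no smaller power of $\sigma$ suffices for either. The proof rests on an analogue, for complexes, of the Alexander–Hirschowitz interpolation theorem.

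## 1 Introduction

Data often concentrate near a set built from pieces of different dimensions. Stratified space learning asks for these pieces and for the way they meet. Bokor, Turner and Williams [8] treated linearly embedded graphs. They learn the abstract graph, and then fit its vertices in a model that spreads mass over the cells and adds Gaussian noise. Bokor Bleile [7] gave an algorithm for the abstract structure of a 2-complex. That paper leaves open higher dimensions, the fitting of the embedding, and noise that is not bounded in Hausdorff distance. Both papers read the structure off small neighbourhoods in the sample, so the noise must be far smaller than the distance between vertices. We study the opposite regime, where the noise blurs all the cells together.

Under Gaussian noise, general manifolds can only be estimated at logarithmic rates [12], although their homology can be found by deconvolution [3]. Chakraborty and Nguyen [9] study identifiability and estimation for noisy mixtures of low-dimensional measures, including measures on polytopes. When $\sigma$ is large, the cost of such problems is governed by moments: distinguishing measures whose moments first differ at order $k$ takes about $\sigma^{2k}$ points [4, 5, 17]. So we need to know how many moments determine a complex.

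For polytopes with $N$ vertices, the reconstruction theorems of [13, 14] use moments of order linear in $N$, and [16] studies the associated moment varieties. For complexes of dimension 0, which are weighted finite sets, far fewer moments are needed. The Alexander–Hirschowitz theorem [1] and the identifiability theorem of [11] show that a count of parameters gives the right order, with a short list of exceptions. There are extensions to other unions of independently placed pieces [2, 6]. They do not apply to complexes, whose cells share vertices and cannot be moved independently.

### 1.1 Contribution

We show that a count of parameters also gives the right order for complexes. Fix bounds $d<n$ on the dimension of the complex, $\Delta$ on its vertex degrees, and $e$ on the degree of the polynomial densities. Cells of different dimensions may be mixed. Let $D$ count the vertex coordinates and density coefficients, and put
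$$b(k)=\binom{n+k}{n},\qquad k_0=\min\{k: b(k)\ge D\}.$$
There are constants $c=c(n,d,e,\Delta)$ and $r=r(d,e,\Delta)$, independent of the size of the complex, such that the following hold for almost all positions and densities.

- **Moments (Theorem 5.3).** If $b(k)\ge D+c$, or if $k\ge k_0+r$, the moments of order at most $k$ determine the complex, its vertices and its densities, among all complexes of dimension at most $d$ with at most $D$ parameters. If $b(k)\le D-c$, these moments can be varied freely.
- **Samples (Theorem 5.4).** Suppose $b(k_0-1)+c\le D\le b(k_0)-c$. Then $m\ge C\sigma^{2k_0}$ points suffice to learn the abstract structure, and to learn the parameters with error $O(\sigma^{k_0}/\sqrt m)$. Both orders are optimal. The algorithm is told neither $D$ nor $\Delta$.

For $n\ge2$, the second statement covers all values of $D$ outside a set of density zero. For the remaining large $D$, the upper bounds hold with $k_0+1$ in place of $k_0$.

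For example, take a 2-complex of bounded degree in $\mathbb R^3$, with $N$ vertices and constant densities on $M$ cells. The critical order is asymptotic to $(18N+6M)^{1/3}$. Genericity cannot be dropped, since special embeddings need order linear in $N$ (Remark 2). Because $r$ does not depend on $n$, the order stays bounded when $N$ is at most a fixed power of $n$.

These results concern the power of $\sigma$. The factor $C$ depends on the embedding and densities, we give no useful estimate of $c$, and the algorithm is an exhaustive search.

The main new step is Proposition 4.4. We show that a dependence among the derivatives of the moments forces certain polynomials to satisfy a differential equation. Moving one vertex barely changes the symbols of such equations. We deduce that, in one bounded degree, the symbols do not depend on the embedding at all. They are then invariant under $GL_n$, and this bounds the number of solutions.

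Several ingredients are borrowed. The rational moment generating function appears in [14, 16]. Differentiating in a moving point is a familiar device in interpolation [18], and the fact that symbols at a general point form an ideal is classical [15]. Irreducibility of a representation is used to bound defects in [6]. Deducing uniqueness from tangent spaces follows the approach of [10, 11].

Section 2 fixes notation and Section 3 collects algebraic lemmas. Section 4 studies the derivatives of the moments near one vertex. Section 5 contains the algorithm and the two theorems. The lemmas are proved in the appendices.

## 2 Definitions and Notations

Fix integers $0\le d<n$ and $e\ge0$, and put $q=d+e+1$. All complexes are finite and have dimension at most $d$. As in [7], a cell is *locally maximal* if it lies in no larger cell. The *degree* of a complex is the largest number of edges at a vertex.

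**Definition 2.1 (Marked complex).** A *marked complex* $X$ is an abstract simplicial complex with a set of marked cells that includes every locally maximal cell.

The marked cells are those that carry mass. For a cell $\tau$, let $\Lambda_\tau$ be the standard simplex of barycentric coordinates $(\lambda_v)_{v\in\tau}$, with its uniform probability measure $d\lambda$.

**Definition 2.2 (Realisation).** A *realisation* $\theta$ of $X$ consists of a point $x_v\in\mathbb R^n$ for each vertex $v$, and a polynomial function $f_\tau$ of degree at most $e$ on $\Lambda_\tau$ for each marked cell $\tau$. It defines the signed measure
$$\mu_\theta=\sum_\tau u_\tau[f_\tau],\qquad u_\tau[f](p)=\int_{\Lambda_\tau}p\Big(\sum_{v\in\tau}\lambda_vx_v\Big)f(\lambda)\,d\lambda .$$
We call $\theta$ *admissible* if every $x_v$ lies in the open unit ball, every $f_\tau$ is strictly positive, and $\mu_\theta$ has mass 1.

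If $X$ has $N$ vertices, its realisations form a space $\mathbb R^D$ with
$$D=nN+\sum_{\tau\text{ marked}}\binom{\dim\tau+e}{e}.$$
For $a\in\mathbb R^D$ we write $a_v$ and $a_\tau$ for its blocks, and $\partial_a$ for the derivative in $\theta$ along $a$. A *relabelling* of $\theta$ is its image under an isomorphism of marked complexes. We use a norm on $\mathbb R^D$ that is invariant under relabelling.

We do not require $\theta$ to be an embedding. Linear embeddings form an open set of realisations, so statements about almost every realisation apply to almost every embedding.

**Definition 2.3 ($\sigma$-sample).** For admissible $\theta$, a *$\sigma$-sample* of size $m$ consists of $m$ independent points with law $\mu_\theta*\mathcal N(0,\sigma^2 I_n)$.

Let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^n$ of degree at most $k$. Its dimension is $b(k)$, and we set $b(k)=0$ for $k<0$. A *functional* is a linear functional on the space of all polynomials.

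**Definition 2.4 (Moment map).** The *moment map* of order $k$ is the polynomial map
$$M_k:\mathbb R^D\to\mathcal P_k^*,\qquad M_k(\theta)=\mu_\theta|_{\mathcal P_k}.$$

**Definition 2.5 (Transform).** Put $\ell_x(z)=1-\langle x,z\rangle$. The *transform* of a functional $t$ is the formal power series $\hat t(z)=t\big(x\mapsto \ell_x(z)^{-q}\big)$.

The coefficient of $z^\beta$ in $\hat t$ is a positive multiple of $t(x^\beta)$. So every power series is the transform of a unique functional. Moreover, $t$ vanishes on $\mathcal P_k$ exactly when $\hat t$ has no terms of degree at most $k$. We use the following consequence repeatedly.

**Remark 1.** Suppose $\hat t=g/A$, where $g$ and $A$ are polynomials with $A(0)=1$ and $\deg g\le k$. If $t$ vanishes on $\mathcal P_k$, then $t=0$.

A statement holds for *generic* $\theta$ if it holds outside a proper algebraic subset of $\mathbb R^D$. For generic $\theta$, all $x_v$ and $f_\tau$ are non-zero, and any $n+1$ or fewer of the $x_v$ are affinely independent. Since $d<n$, the affine hull of a cell then contains no other vertex.

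## 3 Algebraic Lemmas

The lemmas in this section are proved in Appendix A. We begin with the transform of one cell.

**Lemma 3.1.** *If $\deg f\le e$, the transform of $u_\tau[f]$ is*
$$\sum_\alpha a_\alpha(f)\prod_{v\in\tau}\ell_{x_v}^{-\alpha_v},$$
*summed over integers $\alpha_v\ge1$ with $\sum_v\alpha_v=q$. The coefficients are linear in $f$, independent of the positions, and positive when $f=1$.*

*Let $t$ be a linear combination of such functionals and their derivatives of order at most 2 in the parameters, involving $L$ vertices in total. Then $\hat t=g/\prod_v\ell_{x_v}^{q+2}$ with $\deg g\le(q+2)L$. If all these $x_v$ are non-zero and $t\ne0$, then $\hat t$ is not a polynomial.*

Each vertex is therefore visible as a pole, and moving the vertex raises the order of that pole.

**Lemma 3.2.** *For generic $\theta$ the following hold.*

1. *The function $\hat\mu_\theta$ has a pole of some order $s_v\ge1$ along each hyperplane $\ell_{x_v}=0$. Along it, $\partial_a\hat\mu_\theta$ has a pole of order at most $s_v+1$, with equality exactly when $a_v\neq0$. If $a_v\ne0$ and $w_v\ne0$, then $\partial_a\partial_w\hat\mu_\theta$ has a pole of order $s_v+2$.*
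2. *The map $a\mapsto\partial_a\mu_\theta$ is injective.*
3. *If $\theta'$ realises a marked complex with at most $D$ parameters and $\mu_{\theta'}=\mu_\theta$, then $\theta'$ is a relabelling of $\theta$.*

Next we show that a family of functionals with a moving pole imposes many conditions on polynomials, including a differential equation.

**Lemma 3.3.** *Let $A$ be a polynomial with $A(0)=1$ and $\deg A\le R-2$. Let $g_x$ be polynomials of degree at most $R$, depending analytically on $x$ in a non-empty open subset of $\mathbb R^n\setminus\{0\}$, with $g_x$ not divisible by $\ell_x^{q+2}$. Suppose that all the functionals with transforms*
$$F_x=\frac{g_x}{A\,\ell_x^{q+2}}$$
*vanish on one subspace $W\subset\mathcal P_k$. Let $i_0$ be the least integer with $2b(i_0)>b(i_0+R)$. Then:*

1. *$W$ has codimension at least $b(k-R)$ in $\mathcal P_k$;*
2. *for each $x$ in some non-empty open set, there is a non-zero constant-coefficient differential operator $L$ of order at most $i_0$ with $Lp(x)=0$ for all $p\in W$.*

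Let $\mathcal D=\bigoplus_j\mathcal D_j=\mathbb R[\partial_1,\dots,\partial_n]$ be the graded ring of constant-coefficient operators on $\mathbb R^n$. The *socle* of a quotient $\mathcal D/I$ is the set of its elements killed by every $\partial_i$.

**Lemma 3.4.** *Given $n$, $i_0$ and $h$, there is an integer $J$ with the following property. For every homogeneous ideal $I\subset\mathcal D$ there is $j\in[i_0,J]$ such that the socle of $\mathcal D/I$ is zero in degrees $j,\dots,j+h$.*

## 4 Local Structures

We place one restriction on the complex being learned.

**Assumption 1.** The marked complex $X$ has degree at most $\Delta$.

In a fixed ambient dimension, this follows from a lower bound on the angles between edges, such as the one imposed in [7].

We mainly need the first derivatives of $\mu_\theta$. To prove uniqueness we also need second derivatives at a few vertices. So fix a set $S$ of at most $q^2+1$ vertices.

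**Definition 4.1 (Local functionals).** The *local functionals at $v$* are the derivatives of $\mu_\theta$ in the coordinates of $x_v$, and in the coefficients of $f_\tau$ for $\tau\ni v$. If $v\in S$, we also include all second partial derivatives in which at least one variable is a coordinate of $x_v$.

Let $T_S(\theta)$ be the span of all local functionals. Let $T_S^v(\theta)$ be the span of the local functionals at vertices neither equal nor adjacent to $v$. Given $k$, let $W_S(\theta)\subset W_S^v(\theta)$ be their annihilators in $\mathcal P_k$.

The local functionals at $v$ involve only cells containing $v$. Hence $T^v_S(\theta)$ depends neither on $x_v$ nor on any $f_\tau$ with $\tau\ni v$. A vertex lies in at most $2^\Delta$ cells, so there are integers $\gamma=\gamma(d,e,\Delta)$ and $h=h(n,d,e,\Delta)$ with
$$\dim T_S(\theta)\le D+\gamma n^2,\qquad \dim W_S^v(\theta)-\dim W_S(\theta)\le h. \tag{1}$$

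The dimensions of $T_S(\theta)$ and $W_S(\theta)$ are constant for generic $\theta$. We call $(X,S)$ *$k$-dependent* if, for generic $\theta$, some non-zero element of $T_S(\theta)$ vanishes on $\mathcal P_k$. Otherwise there is generically no such element, and we call $(X,S)$ *$k$-independent*.

**Definition 4.2 (Symbols).** Let $W\subset\mathcal P_k$ be a subspace and $x\in\mathbb R^n$. Consider the operators $L\in\mathcal D$ of order at most $j$ with $Lp(x)=0$ for all $p\in W$. Their homogeneous parts of degree $j$ form the space of *symbols* $I_j(W,x)\subset\mathcal D_j$.

Let $\rho_j$ be the rank of the map sending $p\in W$ to its Taylor polynomial of order $j$ at $x$, with $\rho_{-1}=0$. Then $I_j(W,x)$ has codimension $\rho_j-\rho_{j-1}$, so
$$\sum_{j\ge0}\dim\big(\mathcal D_j/I_j(W,x)\big)=\dim W. \tag{2}$$

Put $R=(q+2)(\Delta^2+1)$, and let $i_0$ be as in Lemma 3.3. We first turn a dependence into a differential equation.

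**Proposition 4.3.** *If $(X,S)$ is $k$-dependent, then for generic $\theta$ both conclusions of Lemma 3.3 hold for $W=W_S(\theta)$.*

*Proof.* Near a generic $\theta$, a fixed subset of the local functionals is a basis of $T_S$, and its restriction to $\mathcal P_k$ has constant rank. So there is a non-zero combination $t(\theta')$ of these functionals that vanishes on $\mathcal P_k$, with coefficients analytic in $\theta'$ near $\theta$. By Lemma 3.1, the transform of $t(\theta)$ has a pole along $\ell_{x_v}=0$ for some vertex $v$.

Move $v$ to a nearby position $x$, keeping all other parameters fixed. Write $t=t'_x+t''_x$, where $t'_x$ collects the local functionals at $v$ and its neighbours. The remainder $t''_x$ lies in the fixed space $T^v_S(\theta)$, so it vanishes on $W_S(\theta)$. Since $t$ vanishes on $\mathcal P_k$, the functional $t'_x$ also vanishes on $W_S(\theta)$.

At most $\Delta^2+1$ vertices occur in $t'_x$. By Lemma 3.1, its transform is $g_x/(A\ell_x^{q+2})$, with $A$ independent of $x$, $\deg A\le R-2$ and $\deg g_x\le R$. The transform of $t''_x$ has no pole along $\ell_x=0$. So $\ell_x^{q+2}$ does not divide $g_x$ at $x=x_v$, and therefore does not divide it for nearby $x$. Lemma 3.3 now applies. ∎

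One differential equation alone may leave about $k^{n-1}$ independent solutions in $\mathcal P_k$. The next proposition reduces this to a constant.

**Proposition 4.4.** *There is a constant $c_0=c_0(n,d,e,\Delta)$ such that, if $(X,S)$ is $k$-dependent, then $\dim W_S(\theta)\le c_0$ for generic $\theta$.*

*Proof.* Write $I_j(\theta,x)$ for the symbols of $W_S(\theta)$, and $I_j^v(\theta,x)\subset I_j(\theta,x)$ for those of $W_S^v(\theta)$. Let $\Omega$ be the non-empty Zariski open set of pairs $(\theta,x)$ where the dimensions of $W_S$ and all the $W_S^v$, and all their ranks $\rho_j$, take their generic values. On $\Omega$ the spaces $I_j$ and $I_j^v$ have constant dimension and depend rationally on $(\theta,x)$.

*Step 1: the symbols form an ideal.* Fix $(\theta,x)\in\Omega$. Let $L$ have order at most $j$ and satisfy $Lp(x)=0$ on $W_S(\theta)$. Since the ranks are locally constant, $L$ extends to an analytic family $L_y$ of order at most $j$ with $L_yp(y)=0$ on $W_S(\theta)$. Differentiating in $y_i$ gives $\partial_iI_j\subset I_{j+1}$. So $I=\bigoplus_jI_j$ is an ideal.

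By Proposition 4.3, we may choose $(\theta,x)\in\Omega$ so that $I_j\ne0$ for all $j\ge i_0$. By Lemma 3.4, there is $j\in[i_0,J]$ such that $\mathcal D/I$ has no socle in degrees $j,\dots,j+h$. This says that finitely many linear maps are injective, so it remains true near $(\theta,x)$. On that neighbourhood,
$$I_j=\{L\in\mathcal D_j:\ \mathcal D_{i-j}L\subset I_i\}\qquad(j\le i\le j+h). \tag{3}$$

*Step 2: $I_j$ does not depend on $\theta$.* Fix a vertex $v$. By (1) and (2),
$$\sum_i\dim(I_i/I_i^v)\le h.$$
So there is a degree $i\in[j,j+h]$ with $I_i=I_i^v$ throughout $\Omega$. In this degree, $I_i$ depends neither on $x_v$ nor on any $f_\tau$ with $\tau\ni v$. By (3), the same is locally true of $I_j$.

The degree $i$ may vary with $v$, but $j$ does not. Hence all partial derivatives of $I_j$ with respect to $\theta$ vanish on an open set. Since $I_j$ is rational, it is independent of $\theta$ on $\Omega$.

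*Step 3: invariance.* Let $g$ be an invertible affine map fixing $x$. Let $g\theta$ be obtained by applying $g$ to every vertex position, so that $\mu_{g\theta}(p)=\mu_\theta(p\circ g)$. The span of the local functionals at each vertex transforms in the same way. Thus $(g\theta,x)\in\Omega$, and $I_j(g\theta,x)$ is the image of $I_j(\theta,x)$ under the linear part of $g$.

By Step 2, $I_j$ is therefore a $GL_n(\mathbb R)$-invariant subspace of $\mathcal D_j=\operatorname{Sym}^j\mathbb R^n$. This representation is irreducible and $I_j\ne0$, so $I_j=\mathcal D_j$. By Step 1, $I_i=\mathcal D_i$ for all $i\ge j$. Now (2) gives $\dim W_S(\theta)\le b(J)$, and we take $c_0=b(J)$. ∎

**Corollary 4.5.** *If $b(k)\ge D+\gamma n^2+c_0$, or if $k\ge k_0+R+2\gamma$, then $(X,S)$ is $k$-independent.*

*Proof.* Suppose it is $k$-dependent. By (1), the codimension of $W_S(\theta)$ is then less than $D+\gamma n^2$. By Propositions 4.3 and 4.4, it is at least $b(k-R)$ and at least $b(k)-c_0$. This contradicts the first hypothesis.

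For the second, note that $k_0\ge1$ and that $b(i)-b(i-1)\ge n^2/2$ for $i\ge2$. Hence $b(k_0+2\gamma)\ge D+\gamma n^2$, which is again a contradiction. ∎

Finally, we show that a cell of another complex cannot imitate a derivative of $\mu_\theta$ up to order $k$ without being equal to it. Put
$$r_1=(q+2)\Big(q+(\Delta+1)\big(q^3+q(\Delta+1)\big)\Big).$$

**Proposition 4.6.** *Let $k\ge r_1$, and suppose $(X,S)$ is $k$-independent whenever $|S|\le q^2+1$. Let $\tau'$ be a simplex of dimension at most $d$, with a fixed density $f'$ of degree at most $e$. Let its vertex positions $y(\theta)$, and a vector $w(\theta)\in\mathbb R^D$, depend analytically on $\theta$ in an open ball. If*
$$u_{\tau'}[f']=\partial_{w(\theta)}\mu_\theta \tag{4}$$
*holds on $\mathcal P_k$ throughout the ball, then it holds on all polynomials.*

*Proof.* By analyticity we may shrink the ball. So assume that all its points are generic, and that each block $w_v$ or $w_\tau$ is either identically zero or nowhere zero. We show that the non-zero blocks involve few vertices.

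Fix $\theta$. Let $a\in\mathbb R^D$ move only the vertices in a set $S$ with $|S|\le q^2+1$, and suppose $\partial_ay=0$. The last requirement is at most $nq$ linear conditions on $a$. Differentiating (4) along $a$ gives
$$\partial_a\partial_w\mu_\theta+\partial_{w'}\mu_\theta=0,\qquad w'=\partial_aw, \tag{5}$$
where $w$ is held fixed in the first term. This holds at first on $\mathcal P_k$. The left side lies in $T_S(\theta)$, so by independence it vanishes on all polynomials. It is a compactly supported distribution, and is therefore zero.

*Vertex blocks.* Let $V=\{v:w_v\ne0\}$. If $|V|>q$, take $S\subset V$ of size $q+1$. Then there is a non-zero $a$ as above. At a vertex with $a_v\neq0$, Lemma 3.2(1) shows that the transform of the left side of (5) has a pole of order $s_v+2$. This is impossible, so $|V|\le q$. Let $V^+$ consist of $V$ and its neighbours.

*Density blocks.* Call a cell $\tau$ *extremal* if it is maximal under inclusion among the cells with $w_\tau\ne0$. Suppose there are $q^2+1$ pairwise disjoint extremal cells $\tau_i$ that avoid $V^+$. Choose $v_i\in\tau_i$. Consider vectors $a$ that move only the $v_i$, with $a_{v_i}$ normal to $\tau_i$. They form a space of dimension at least $(q^2+1)(n-d)$. This exceeds $nq$, because $q(n-d)\ge n$. So some such $a\ne0$ has $\partial_ay=0$.

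Take $i$ with $a_{v_i}\ne0$. Choose a relative interior point of $\tau_i$ where $w_{\tau_i}\neq0$, and which lies only in cells containing $\tau_i$. None of those cells meets $V$. Also $w'_v=0$ for $v\notin V$. Hence $\partial_{w'}\mu_\theta$ is a measure near this point. By extremality, $\partial_a\partial_w\mu_\theta$ is given there by
$$\varphi\longmapsto\int_{\Lambda_{\tau_i}}\Big\langle a_{v_i},\nabla\varphi\Big(\sum_v\lambda_vx_v\Big)\Big\rangle\,\lambda_{v_i}\,w_{\tau_i}(\lambda)\,d\lambda .$$
This integrates a normal derivative against a non-zero density, so it is not a measure. That contradicts (5).

A maximal disjoint family of extremal cells avoiding $V^+$ therefore covers at most $q^3$ vertices. Every extremal cell meets these vertices or $V^+$. So the two sides of (4) involve at most $r_1/(q+2)$ vertices in total. By Lemma 3.1 and Remark 1, they are equal. ∎

## 5 Algorithm and Correctness

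The algorithm estimates the moments of $\mu_\theta$ and returns the smallest complex consistent with them. Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard Gaussian, and put
$$H_\beta(y)=\sigma^{|\beta|}\prod_{i=1}^n\mathrm{He}_{\beta_i}(y_i/\sigma).$$
Write $\overline H_\beta$ for the average of $H_\beta$ over the sample. The constants $\kappa_\beta$ below come from Lemma 5.1.

> **Algorithm 1.**
>
> **Data:** a $\sigma$-sample of size $m$, the numbers $\sigma,d,e$, and a level $\alpha\in(0,1)$.
>
> **Result:** a marked complex with an admissible realisation, or failure.
>
> 1. Compute $\overline H_\beta$ for $|\beta|\le m$.
> 2. For $D'=1,\dots,m$ in turn, and each marked complex $X'$ with $D'$ parameters, look for an admissible $\theta'$ with
> $$|\mu_{\theta'}(x^\beta)-\overline H_\beta|\le\frac{\kappa_\beta\,\sigma^{|\beta|}}{\sqrt{\alpha m}}\qquad\text{for all }|\beta|\le m. \tag{6}$$
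> 3. Return the first pair $(X',\theta')$ found.

Each search in step 2 is a finite system of polynomial equations and inequalities. We need two standard statistical lemmas (compare [5, 17]), which are proved in Appendix B.

**Lemma 5.1.** *There are constants $\kappa_\beta$, depending only on $n$ and $\beta$, with the following property. For every admissible $\theta$ and every $\sigma\ge1$, a $\sigma$-sample from $\theta$ satisfies (6) with $\theta'=\theta$ with probability at least $1-\alpha$.*

**Lemma 5.2.** *Let two probability measures on the unit ball agree on $\mathcal P_{k-1}$, and let $\omega$ be their 1-Wasserstein distance. For $\sigma\ge1$, the laws of their $\sigma$-samples of size $m$ are within $32\,\omega\sqrt m\,\sigma^{-k}$ in total variation.*

We can now prove the two main theorems.

**Theorem 5.3.** *There are constants $c=c(n,d,e,\Delta)$ and $r=r(d,e,\Delta)$ with the following property. Let $X$ satisfy Assumption 1 and have $D$ parameters. Then, for each $k$ and generic $\theta$:*

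1. *If $b(k)\ge D+c$ or $k\ge k_0+r$, then $M_k$ is an immersion at $\theta$. Moreover, let $\theta'$ be any realisation of a marked complex with at most $D$ parameters, of any degree. If $\mu_{\theta'}=\mu_\theta$ on $\mathcal P_k$, then $\theta'$ is a relabelling of $\theta$.*
2. *If $b(k)\le D-c$, then $M_k$ is a submersion at $\theta$.*

*Proof.* (1) Take $r=\max(R+2\gamma,r_1)$ and $c\ge\max(\gamma n^2+c_0,\,b(r_1))$. Then $k\ge r_1$, and Corollary 4.5 applies to every $S$. Taking $S=\emptyset$ and using Lemma 3.2(2), we see that $M_k$ is generically an immersion.

There are finitely many marked complexes $X'$ with $D'\le D$ parameters. Fix one, with moment map $M_k'$. The set
$$\Gamma=\{(\theta,\theta'):\ M_k(\theta)=M'_k(\theta'),\ \mu_\theta\ne\mu_{\theta'}\}$$
is semi-algebraic, since equality of all moments is an algebraic condition. By Lemma 3.2(3), it suffices to show that the projection of $\Gamma$ to $\mathbb R^D$ lies in a proper algebraic subset.

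Suppose it does not. Then the projection has non-empty interior. By cylindrical decomposition, $\Gamma$ contains the graph of an analytic map $\phi$ on some ball of generic points. On this ball, $M_k=M_k'\circ\phi$ has rank $D$. So $D'=D$, and the differentials of $M_k$ at $\theta$ and of $M'_k$ at $\phi(\theta)$ have the same image.

Let $\tau'$ be a marked cell of $X'$, placed by $\phi(\theta)$, and let $f'$ belong to a fixed basis of its densities. The functional $u_{\tau'}[f']$ is a partial derivative of $\mu_{\theta'}$. It therefore agrees on $\mathcal P_k$ with $\partial_{w(\theta)}\mu_\theta$ for a unique $w(\theta)$, which is analytic in $\theta$. By Proposition 4.6, it lies in $T_\emptyset(\theta)$.

Taking linear combinations gives $\mu_{\phi(\theta)}\in T_\emptyset(\theta)$. Also $\mu_\theta\in T_\emptyset(\theta)$, since $\mu_\theta$ is linear in the densities. The two agree on $\mathcal P_k$, so they are equal by $k$-independence. This contradicts the definition of $\Gamma$.

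(2) It suffices to find one $\theta\in\mathbb R^D$ where the differential is onto. If $c$ is large enough, $X$ has $c_0$ pairwise non-adjacent vertices $v_1,\dots,v_{c_0}$. Let $X^-$ be generated by the marked cells that avoid them. Passing to $X^-$ removes a number of parameters bounded in terms of $n,d,e,\Delta$. So for large $c$, the complex $X^-$ still has more than $b(k)$ parameters, and $(X^-,\emptyset)$ is $k$-dependent by Lemma 3.2(2).

By Proposition 4.4, the derivatives at a generic realisation of $X^-$ have an annihilator $W\subset\mathcal P_k$ of dimension at most $c_0$. Extend this realisation to $X$, giving density zero to the removed cells. Choose a marked cell $\tau_i\ni v_i$ for each $i$. Wherever the $v_i$ are placed, the derivatives for $X$ include those for $X^-$ and the functionals $u_{\tau_i}[1]$.

For $p\ne0$, the number $u_{\tau_i}[1](p)$ is a non-zero polynomial in $x_{v_i}$, because its top homogeneous part is a positive multiple of that of $p$. It does not depend on the other $x_{v_j}$. So we can place the $v_i$ one at a time, each lowering the dimension of the annihilator by one, until the annihilator is zero. ∎

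The conclusions of Theorem 5.3 are unchanged when all densities are multiplied by one positive number. They therefore hold for almost every admissible realisation, with respect to Lebesgue measure on the hyperplane of mass one.

**Theorem 5.4.** *Let $X$ satisfy Assumption 1 and have $D$ parameters. Let $k$ be the least integer with $b(k)\ge D+c$ or $k\ge k_0+r$. For almost every admissible $\theta$ there are a neighbourhood $U$ of $\theta$ and a constant $C$ such that the following hold for all $\sigma\ge1$.*

1. *Suppose the sample comes from an admissible $\theta_1\in U$, and $m\ge C\sigma^{2k}/\alpha$. With probability at least $1-\alpha$, Algorithm 1 returns a marked complex isomorphic to $X$, and after relabelling*
$$\|\theta'-\theta_1\|\le\frac{C\sigma^k}{\sqrt{\alpha m}}.$$
2. *For every $m$ and every estimator, even one that knows $X$, there is an admissible $\theta_1\in U$ at which its error up to relabelling is at least $C^{-1}\min(1,\sigma^{k_0}/\sqrt m)$ with probability at least $1/3$.*
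3. *Suppose $b(k_0-1)\le D-c$, and let $Y$ be any marked complex. Then $X\sqcup Y$ has an admissible realisation $\theta'$, independent of $\sigma$, with the following property. If $m\le10^{-5}\sigma^{2k_0}$, every test between $\theta$ and $\theta'$ errs with probability at least $1/3$ under one of them. One can choose $\theta'$ outside any null set fixed before $\theta$.*

*In particular, if $b(k_0-1)+c\le D\le b(k_0)-c$, then $k=k_0$ and the upper and lower bounds match.*

*Proof.* (1) By Theorem 5.3(1), $M_k$ has a Lipschitz inverse on the image of some ball $U_1$ around $\theta$. Call an admissible realisation of a marked complex with at most $D$ parameters a *candidate*. We claim that for some $\eta>0$, every candidate whose moments of order at most $k$ are within $2\eta$ of $M_k(\theta)$ is a relabelling of a point of $U_1$.

If not, there is a sequence of counterexamples on one marked complex, with moments tending to $M_k(\theta)$. Admissible realisations form a bounded set, so a subsequence converges. By Theorem 5.3(1), the limit is a relabelling of $\theta$. This is a contradiction, and the claim follows.

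Let $U=\{\theta_1\in U_1:\|M_k(\theta_1)-M_k(\theta)\|<\eta\}$, and take $C\ge\max(D,k)$. On the event of Lemma 5.1, $\theta_1$ satisfies (6), so the algorithm returns a candidate. Its moments of order at most $k$ differ from those of $\theta_1$ by $O(\sigma^k/\sqrt{\alpha m})$. This is less than $\eta$ when $C$ is large. The claim and the Lipschitz inverse give the result.

(2) Near almost every admissible $\theta$, the map $M_{k_0-1}$ has constant rank, at most $b(k_0-1)<D$. So for all small $t>0$, its fibre through $\theta$ contains an admissible $\theta_t\in U$ at distance $t$ from $\theta$. As the vertex positions are distinct, the distance up to relabelling is also $t$. The Wasserstein distance between the two measures is $O(t)$.

Take $t$ to be a small multiple of $\min(1,\sigma^{k_0}/\sqrt m)$. By Lemma 5.2, the two sample laws are within $1/3$ in total variation. Under one of them, the estimator has error at least $t/2$ with probability at least $1/3$.

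(3) By Theorem 5.3(2), $M_{k_0-1}$ is a submersion at $\theta$. Fix an admissible realisation of $Y$, with measure $\nu$. For small $t>0$ there is $\theta_t$ near $\theta$ with
$$\mu_{\theta_t}+t\nu=\mu_\theta\quad\text{on }\mathcal P_{k_0-1}.$$
The left side is the measure of an admissible realisation $\theta'$ of $X\sqcup Y$. Lemma 5.2, with $\omega\le2$, bounds the total variation distance by $64\cdot10^{-5/2}<1/3$.

The moment map of $X\sqcup Y$ is a submersion at $\theta'$. By Fubini's theorem, a given null set has measure zero in the regular part of almost every fibre. For almost every $\theta$, the fibre over $M_{k_0-1}(\theta)$ is one of these. So we can move $\theta'$ within its fibre to avoid the null set. ∎

Since $Y$ is arbitrary, part (3) shows that even the homology of the complex cannot be learned from $o(\sigma^{2k_0})$ points.

**Remark 2.** Genericity is needed in both theorems. Let $n\ge2$. Take a short path of two edges in a coordinate plane, away from the origin, together with its images under rotation by multiples of $2\pi/L$. Give all $2L$ edges equal uniform mass. Now rotate the second edge of every path by a further $\pi/L$. This turns $L$ disjoint paths into $2L$ disjoint edges.

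If a measure is invariant under rotation by $2\pi/L$, its moments of order less than $L$ are unchanged by every rotation in that plane. So the two complexes have the same moments of order less than $L$. The second has $N=4L$ vertices, and the first has fewer parameters. By Lemma 5.2, distinguishing them takes at least a constant times $\sigma^{N/2}$ points.

## 6 Future directions

When $D$ is large and within $c$ of some $b(j)$, our upper and lower bounds on the critical order can differ by one. The Horace method [1, 2] may close this gap. It would also be useful to bound the constant $C$ for random embeddings, and to replace the exhaustive search by an efficient algorithm. Complexes of unbounded degree and noise of unknown covariance are natural next cases. For curved cells, the main missing ingredient is a substitute for the rational transform of Section 3.

## Appendix A Proofs of Algebraic Lemmas

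*Proof of Lemma 3.1.* Since $q-|\tau|\ge e$ and $\sum_v\lambda_v=1$, we can write $f$ as a homogeneous polynomial of degree $q-|\tau|$. It is then a combination of the monomials $\prod_v\lambda_v^{\alpha_v-1}$, with positive coefficients when $f=1$. For positive numbers $\ell_v$, substitute $y=t\lambda$ in
$$\prod_v\Gamma(\alpha_v)\,\ell_v^{-\alpha_v}=\int_{\mathbb R_+^\tau}\prod_vy_v^{\alpha_v-1}\exp\Big(-\sum_v y_v\ell_v\Big)\,dy .$$
This shows that $\int\prod_v\lambda_v^{\alpha_v-1}(\sum_v\lambda_v\ell_v)^{-q}\,d\lambda$ is a positive constant times $\prod_v\ell_v^{-\alpha_v}$. The formula follows on taking $\ell_v=\ell_{x_v}(z)$ for small $z$.

A derivative in $x_v$ multiplies a term by a linear form in $z$ divided by $\ell_{x_v}$. This gives the stated denominator and degree bound. If all $x_v\neq0$, every term tends to zero along a general ray. So a non-zero combination is not a polynomial. ∎

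*Proof of Lemma 3.2.* (1) Let $\tau$ be a marked cell of least dimension containing $v$, and put $s=q-\dim\tau$ and $\ell=\ell_{x_v}$. By Lemma 3.1, $\hat\mu_\theta=G/\ell^s$, where $G$ and its derivatives in $\theta$ have no pole along $\ell=0$. If $f_\tau=1$ and all other densities vanish, $G$ is not identically zero on that hyperplane. So the same holds for generic $\theta$.

Up to poles of lower order than those displayed,
$$\partial_a\hat\mu_\theta=\frac{s\,\langle a_v,z\rangle G}{\ell^{s+1}},\qquad \partial_a\partial_w\hat\mu_\theta=\frac{s(s+1)\langle a_v,z\rangle\langle w_v,z\rangle G}{\ell^{s+2}} .$$
The hyperplane misses the origin, so no non-zero linear form vanishes identically on it. This proves (1).

(2) If $\partial_a\mu_\theta=0$, then every $a_v=0$ by (1). Thus $\sum_\tau u_\tau[a_\tau]=0$. The cells have distinct affine hulls, so these measures are mutually singular, and every $a_\tau=0$.

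(3) By (1) and Lemma 3.1, each $x_v$ is the position of a vertex of $\theta'$. The measure of each cell of $\theta'$, even a degenerate one, is absolutely continuous on its affine hull. Lebesgue measures on distinct affine subspaces are mutually singular. So each marked cell $\tau$ of $X$ has the same affine hull as some marked cell $\tau'$, and $|\tau'|\ge|\tau|$. Distinct cells $\tau$ give distinct cells $\tau'$.

These vertices and cells already account for at least $D$ parameters, so there are no others. The vertices therefore correspond bijectively. The affine hull of $\tau$ contains no other vertex, so $\tau'$ corresponds to $\tau$. Mutual singularity then gives $f_{\tau'}=f_\tau$. ∎

*Proof of Lemma 3.3.* On a smaller open set we can write $F_x=\tilde g_x/(A\ell_x^s)$, where $s\ge1$ is constant, $\tilde g_x$ is analytic in $x$, and $\ell_x$ does not divide $\tilde g_x$. Fix $x$ in this set. Let $E_i$ be the span of the derivatives $\partial_x^\beta F_x$ with $|\beta|\le i$. The corresponding functionals vanish on $W$.

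These derivatives are linearly independent. Indeed, take a non-trivial combination with coefficients $a_\beta$ and top order $j$, and put $Q=\sum_{|\beta|=j}a_\beta z^\beta$. Multiplying the combination by $A\ell_x^{s+j}$ gives a polynomial congruent to
$$s(s+1)\cdots(s+j-1)\,Q\,\tilde g_x \pmod{\ell_x}.$$
The prime $\ell_x$ divides neither $\tilde g_x$ nor the non-zero homogeneous polynomial $Q$. So the combination is non-zero, and $\dim E_i=b(i)$. Moreover,
$$E_i\subset\mathcal F_i:=\big\{g/(A\ell_x^{q+2+i}):\ \deg g\le R+i\big\}.$$

If $k\ge R$, Remark 1 shows that no non-zero element of $E_{k-R}$ vanishes on $\mathcal P_k$. This proves (1), which is trivial for $k<R$.

The functional $p\mapsto\partial^\beta p(x)$ has as its transform a positive multiple of $z^\beta\ell_x^{-q-|\beta|}$. For $|\beta|\le i$, these transforms lie in $\mathcal F_i$, because $\deg A\le R-2$. They span a space of dimension $b(i)$. Since $2b(i_0)>b(i_0+R)=\dim\mathcal F_{i_0}$, this space meets $E_{i_0}$ non-trivially when $i=i_0$. This proves (2). ∎

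*Proof of Lemma 3.4.* Fix a monomial order. A non-zero homogeneous socle element of $\mathcal D/I$ has a representative whose leading monomial is not in the initial ideal $\operatorname{in}(I)$. That monomial is a socle element of $\mathcal D/\operatorname{in}(I)$ of the same degree. So it suffices to treat monomial ideals.

Suppose the lemma fails. Then for each $J$ there is a monomial ideal whose quotient has socle in every window of degrees $[j,j+h]$ with $i_0\le j\le J$. There are finitely many sets of monomials in each degree, so along a subsequence these ideals stabilise in every degree. The socle in degree $i$ depends only on degrees $i$ and $i+1$. The limiting ideal therefore has a quotient with socle in infinitely many degrees.

But $\mathcal D$ is Noetherian, so this socle is a finitely generated module killed by every $\partial_i$. It is thus finite-dimensional, a contradiction. ∎

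## Appendix B Proofs of Correctness Lemmas

*Proof of Lemma 5.1.* Let $Z$ be a standard Gaussian vector. Then $\mathbb E\,H_\beta(x+\sigma Z)=x^\beta$. For $\|x\|\le1\le\sigma$, the second moment is at most $v_\beta\sigma^{2|\beta|}$, where
$$v_\beta=\max_{\|t\|\le1}\ \mathbb E\prod_i\mathrm{He}_{\beta_i}(t_i+Z_i)^2 .$$
Choose $\kappa_\beta$ with $\sum_\beta v_\beta/\kappa_\beta^2\le1$. Chebyshev's inequality and a union bound give the result. ∎

*Proof of Lemma 5.2.* Call the measures $\mu$ and $\mu'$. Translate both so that $\mu'$ has mean zero. They then lie in the ball of radius 2 and still agree on $\mathcal P_{k-1}$. After dividing the observations by $\sigma$, their densities relative to the standard Gaussian are
$$G(y)=\int\exp\Big(\frac{\langle x,y\rangle}{\sigma}-\frac{\|x\|^2}{2\sigma^2}\Big)\,d\mu(x)$$
and the corresponding $G'$. Jensen's inequality gives $G'\ge\exp(-2)$. Hence the $\chi^2$-divergence for one observation is at most
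$$\exp(2)\,\mathbb E\big(G(Z)-G'(Z)\big)^2=\exp(2)\sum_{j\ge k}\frac{\sigma^{-2j}}{j!}\Big\|\int x^{\otimes j}\,d(\mu-\mu')\Big\|^2 .$$

On the ball of radius 2, the map $x\mapsto x^{\otimes j}$ is $j2^{j-1}$-Lipschitz. Since $\sum_jj^24^{j-1}/j!=5\exp(4)$, the divergence is at most $5\exp(6)\,\omega^2\sigma^{-2k}$. The Kullback–Leibler divergence is no larger, and it adds over independent observations. By Pinsker's inequality, the total variation distance is at most $\sqrt{5\exp(6)/2}\;\omega\sqrt m\,\sigma^{-k}$, and this constant is less than 32. ∎

## References

1. J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.* 4 (1995).
2. J. Alexander, A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.* 140 (2000).
3. S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman. Minimax rates for homology inference. AISTATS (2012). arXiv:1112.5627.
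4. A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66 (2023).
5. A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2 (2019).
6. A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. Preprint (2023).
7. Y. Bokor Bleile. Towards stratified space learning: 2-complexes. *La Matematica* 5, 17 (2026). arXiv:2305.02724.
8. Y. Bokor, K. Turner, C. Williams. Reconstructing linearly embedded graphs: a first step to stratified space learning. *Found. Data Sci.* 4 (2022).
9. S. Chakraborty, X. Nguyen. Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236 (2026).
10. L. Chiantini, C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354 (2002).
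11. L. Chiantini, G. Ottaviani, N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* 369 (2017).
12. C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40 (2012). arXiv:1109.4540.
13. N. Gravin, J. Lasserre, D. V. Pasechnik, S. Robins. The inverse moment problem for convex polytopes. *Discrete Comput. Geom.* 48 (2012).
14. N. Gravin, D. V. Pasechnik, B. Shapiro, M. Shapiro. On moments of a polytope. *Anal. Math. Phys.* 8 (2018).
15. P. Griffiths, J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* 12 (1979).
16. K. Kohn, B. Shapiro, B. Sturmfels. Moment varieties of measures on polytopes. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 21 (2020).
17. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48 (2020).
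18. G. Xu. Curves in $\mathbb P^2$ and symplectic packings. *Math. Ann.* 299 (1994).
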